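# Near-Monotonicity and Thresholds in Learning with Noisily Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on noisy labels is said to undergo a phase transition in the corruption rate $\gamma$, which presumes that less noise is never much worse. Random labels are also said to act as a regularizer, which suggests that it can be. We determine how much random labels can help. For square-loss SGD on a linear model, with arbitrary features, step sizes and number of epochs, we show that the classification error satisfies $R(\gamma')\le \frac{2}{\gamma}(1+O(\gamma^{1/3}))R(\gamma)$ for all $\gamma'\le\gamma$, and that the factor $2/\gamma$ cannot be lowered. We then give a formula for the threshold up to which noise is tolerated, and show that every value in $(0,1)$ occurs as the location of a discontinuous transition. Finally, we show that this structure is special to the square loss. For every non-quadratic smooth margin loss, adding random labels can take the error from almost one to almost zero.

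## 1 Introduction

Large training sets usually contain wrong labels, and large models are able to fit them (Zhang et al., 2017). Models nevertheless tend to learn the correct labels before the wrong ones (Arpit et al., 2017; Li et al., 2020; Liu et al., 2020). Xu et al. (2021) study this for stochastic gradient descent (SGD) with the square loss, when a fraction $\gamma$ of the binary labels is replaced by fair coin flips. They describe two effects. One is ***regularization***: in early training the corrupted examples behave like a penalty term. The other is a ***phase transition***: long training lowers the testing error if $\gamma$ is below a threshold, and can raise it otherwise. These effects pull in opposite directions. If corrupted labels regularize, a learner might succeed at a high noise rate and fail at a lower one, and then there would be no threshold. We therefore ask: *by how much can additional random labels reduce the testing error?*

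Existing work does not answer this question. Mallinar et al. (2022) plot the testing error against the noise rate. Bounds under label flips are known for specific distributions (Chatterji and Long, 2021; Muthukumar et al., 2021; Hashimoto et al., 2025; Tsigler et al., 2025), and Boncoraglio and Zdeborová (2026) study when early stopping helps kernel gradient flow. At the population level, uniform noise only rescales the least-squares solution (Manwani and Sastry, 2013), while it can ruin the minimizers of other convex losses (Long and Servedio, 2010). To our knowledge, no earlier result in this literature compares two noise rates at a finite sample size for an arbitrary distribution.

The closest results come from combinatorics. A probabilistic form of the Manickam–Miklós–Singhi (MMS) problem asks whether a weighted sum of independent Bernoulli($q$) variables is at least its mean with probability at least $q$ (Pokrovskiy, 2015; Milojević and Sudakov, 2026; Fan and Chen, 2026). This is now known for all real weights when $q\le 3/10$ (arXiv:2612.40513, Corollary 1.2). In our setting it yields, by a coupling, $R(\gamma')\le R(\gamma)/q$ with $q=(\gamma-\gamma')/(2-2\gamma')$, provided $q\le3/10$. That bound is exact at $\gamma'=0$, but it diverges as $\gamma'$ approaches $\gamma$. Our first result is uniform in $\gamma'$, has the optimal leading constant, and does not use the MMS theorem. We then locate the threshold, show that the phase transition does occur, and prove that only quadratic losses guarantee a threshold.

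## 2 Preliminaries and Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Let $\mu_p$ be the law on $\{\pm1\}^N$ with independent coordinates, each equal to $-1$ with probability $p$.

The inputs $x_1,\dots,x_N$ and the test point $x$ are drawn independently from a distribution $\mathcal P$. Clean labels are given by a function $y(\cdot)\in\{\pm1\}$. Each training label is independently replaced by a fair sign with probability $\gamma$. The observed labels are thus $\tilde y_i=\sigma_i y(x_i)$, where $\sigma\sim\mu_p$ and

$$p=\gamma/2,\qquad \rho:=\mathrm E[\sigma_i]=1-\gamma .$$

The *testing error* of the learned predictor $f$ is $R(\gamma)=\Pr(y(x)f(x)\le0)$, where the probability is over all sources of randomness.

We use the classification error because the squared error mixes in a harmless shrinkage. The objective of Xu et al. (2021) equals $\frac12\mathrm E[(f-(1-\gamma)y)^2]+\frac12\gamma(1-\gamma)$. For $\gamma<1$, its ideal minimizer classifies perfectly but has clean square loss $\gamma^2/2$. We use none of the theorems of that paper.

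For a linear model $f(x;\theta)=\langle\theta,\phi(x)\rangle$, SGD starts at $\theta_0=0$ and iterates

$$\theta_{t+1}=\theta_t-\eta_t\big(f(x_{i_t};\theta_t)-\tilde y_{i_t}\big)\phi(x_{i_t}).\tag{1}$$

Suppose that the step sizes, the order $(i_t)$ and the stopping time depend on neither the observed labels nor $\gamma$. By induction, $\theta_t$ is then linear in $\tilde y$. This is the only property that our general results need.

**Definition 1.** A learning method is a *linear rule* if $y(x)f(x)=\langle w,\sigma\rangle$, where the *influence vector* $w\in\mathbb R^N$ is a function of $x,x_1,\dots,x_N$ and of internal randomness independent of $\sigma$.

Momentum, weight decay and iterate averaging preserve this property. Kernel ridge regression and minimum-norm interpolation are also linear rules. The entries of $w$ may have either sign. For every linear rule,

$$R(\gamma)=\mathrm E[\mu_p(A_w)],\qquad A_w:=\{\sigma:\langle w,\sigma\rangle\le0\}.\tag{2}$$

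**Definition 2.** A sequence of problems and methods indexed by $N$ *tolerates* the rate $\gamma$ if $R_N(\gamma)\to0$.

One may instead corrupt a uniformly chosen set of exactly $n=\lfloor\gamma N\rfloor$ labels, as in the fixed split of Xu et al. (2021). This does not change which rates are tolerated. In both models the set of flipped labels is uniform given its size. The laws of the size, $\mathrm{Bin}(n,1/2)$ and $\mathrm{Bin}(N,\gamma/2)$, are mutually contiguous by the local limit theorem.

## 3 Main Results

We begin with the comparison of two noise rates, then turn to the phase transition and to the role of the loss.

### 3.1 How much random labels can help

**Theorem 1.** *There is a universal constant $C$ such that, for all $N$, all $w\in\mathbb R^N$ and all $0\le p'<p\le1/2$,*

$$\mu_{p'}(A_w)\le\frac{1+Cp^{1/3}}{p}\,\mu_p(A_w).\tag{3}$$

*Consequently, every linear rule satisfies*

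$$R(\gamma')\le\frac2\gamma\big(1+C\gamma^{1/3}\big)R(\gamma)\qquad\text{for all }0\le\gamma'<\gamma\le1 .$$

**Remark.** An error bound proved at one noise rate therefore holds at all lower rates simultaneously, up to a factor that depends on neither the problem nor the training time. Inequality (3) holds for each fixed training input set and test point. Theorem 3(ii) shows that the factor must be at least $2/\gamma$ for every pair $\gamma'<\gamma$, however close the two rates are. Since $w$ has mixed signs, $A_w$ is not a monotone event, and the usual comparisons between biased measures do not apply. At $\gamma'=0$ the MMS theorem is slightly sharper than (3). The new content is the range $\gamma'>0$.

### 3.2 Phase transition for $\gamma$

Sort the influences so that $|w_1|\ge|w_2|\ge\cdots$. For $r\ge1$ define

$$H_r=\sum_{j\le r}|w_j|,\qquad D_r=\sum_{j>r}w_j,\qquad Q_r=\Big(\sum_{j>r}w_j^2\Big)^{1/2},\qquad \Gamma_r=\frac{H_r+r^{1/4}Q_r}{D_r},$$

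with $\Gamma_r=\infty$ if $D_r\le0$. For a sequence of linear rules, let

$$\rho_r=\inf\{u>0:\ \Pr(\Gamma_r>u)\to0\text{ as }N\to\infty\}\in[0,\infty].$$

These quantities do not involve the noise.

**Theorem 2.** *For every sequence of linear rules, the limit*

$$\gamma^*=1-\lim_{r\to\infty}\min(1,\rho_r)$$

*exists. Every $\gamma<\gamma^*$ is tolerated, and no $\gamma>\gamma^*$ is. If $\max_j|w_j|/\|w\|\to0$ in probability (with $0/0:=1$), then $\gamma^*\in\{0,1\}$.*

**Remark.** Noise shrinks the joint vote $D_r$ of the ordinary examples by the factor $1-\gamma$, while the $r$ most influential examples keep their full weight. The threshold is the point at which those few can outvote the rest. A threshold strictly inside $(0,1)$ thus requires a single example to carry a non-vanishing share of the variance of a prediction.

We next show that such thresholds occur. We take $\eta=(\log N)/N$, the order of step size used by Xu et al. (2021). Each epoch visits every example once, in an order independent of the data. Let $R_N^{(K)}$ be the testing error after $K$ epochs of (1).

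**Theorem 3.** *Fix $\gamma_0\in(0,1)$ and any $K=K_N\ge N^6$. There are two sequences of finite-dimensional problems, with $\|\phi\|\le2$ and with $y$ exactly linear in $\phi$, that behave as follows.*

*(i) In the first, $R_N^{(1)}(\gamma)\to1/4$ for every $\gamma<1$, while*

$$R_N^{(K)}(\gamma)\to\begin{cases}0,&0\le\gamma<\gamma_0,\\ \tfrac34(1-\gamma/2),&\gamma_0<\gamma<1.\end{cases}$$

*(ii) In the second,*

$$R_N^{(K)}(\gamma)\to\begin{cases}1,&0\le\gamma<\gamma_0,\\ \gamma/2,&\gamma_0<\gamma\le1.\end{cases}$$

**Remark.** Part (i) is the phase transition described by Xu et al. (2021). The later epochs remove all error below $\gamma_0$, and they increase the error above $\gamma_0$. Part (ii), with $\gamma_0\in(\gamma',\gamma)$, gives $R_N(\gamma')/R_N(\gamma)\to2/\gamma$. Hence the largest possible benefit of random labels is $(2+o(1))/\gamma$ as $\gamma\to0$. These problems are constructed for the purpose, and we do not claim that they are typical.

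### 3.3 Only quadratic losses guarantee a threshold

Now replace the square loss in (1) by a margin loss $\ell(\tilde y f(x;\theta))$.

**Theorem 4.** *Let $\ell\in C^2(\mathbb R)$ with $\ell'(0)<0$. If $\ell$ is a polynomial of degree at most two, then SGD is a linear rule, so Theorems 1 and 2 apply. Otherwise, for every $0\le\gamma'<\gamma<1$, there are problems with uniformly bounded features in $\mathbb R^2$ on which one epoch with $\eta=(\log N)/N$ gives*

$$R_N^{(1)}(\gamma')\to1\qquad\text{and}\qquad R_N^{(1)}(\gamma)\to0 .$$

**Remark.** For the logistic and exponential losses, for example, the tolerated rates need not form an interval starting at zero. This happens already in the first epoch, where no example is reused.

## 4 Proofs

We use the following standard consequences of the second and fourth moment methods.

**Lemma 1.** *Let $\xi$ be a finite sum of independent centered variables $\xi_j$, and let $V$ be its variance.*

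*(i) For $u>0$, $\Pr(\xi\le u)\ge u^2/(u^2+V)$.*

*(ii) If $V>0$ and $\mathrm E\xi^4\le\kappa V^2$, then $\Pr\big(\xi\le-\sqrt{V/(16\kappa)}\big)\ge1/(16\kappa)$.*

*(iii) If $|\xi_j|\le2a$ for all $j$ and $V\ge a^2>0$, then $\Pr(\xi\le-\sqrt V/12)\ge1/144$.*

*Proof.* Part (i) is Cantelli's inequality. For (ii), Hölder's inequality gives $\mathrm E|\xi|\ge\sqrt{V/\kappa}$. The negative part of $\xi$ therefore has mean at least $\frac12\sqrt{V/\kappa}$ and second moment at most $V$, and the Paley–Zygmund inequality applies. For (iii), we have $\mathrm E\xi^4\le3V^2+4a^2V\le9V^2$, so we may use (ii) with $\kappa=9$. ∎

### 4.1 Proof of Theorem 1

By (2), it suffices to prove (3). The plan is to add the extra noise only to the small weights, and to repair the resulting loss of margin by flipping one large coordinate.

The case $w=0$ is trivial. Delete the zero weights, sort the others by decreasing absolute value, and write $A=A_w$. Set

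$$q=\frac{p-p'}{1-2p'}\in(0,\tfrac12],\qquad M=p^{-1/3},\qquad \epsilon=\frac1{24M}.$$

Let $\sigma'\sim\mu_{p'}$ and $\tau\sim\mu_q$ be independent. Their coordinatewise product $\sigma'\tau$ has law $\mu_p$.

**Distant rates.** Suppose that $q>\epsilon$. We have $\langle w,\sigma'\tau\rangle=(1-2q)\langle w,\sigma'\rangle+\sum_j\xi_j$, where $\xi_j=w_j\sigma_j'(\tau_j-\mathrm E\tau_j)$. Given $\sigma'$, these terms satisfy $\mathrm E\xi_j^4\le(2/q)(\mathrm E\xi_j^2)^2$. Lemma 1(ii) thus applies with $\kappa=4/q$ and gives $\mu_p(A)\ge(q/64)\mu_{p'}(A)$. Since $1/q<24p^{-1/3}$, this implies (3).

**A hybrid measure.** From now on $q\le\epsilon$. Let $k=\lfloor\epsilon/q\rfloor$, so that $\epsilon/2\le qk\le\epsilon$. Note that $(1-p')/(1-p)\le1+2q$. If $N\le k$, then $\mu_{p'}\le e^{2\epsilon}\mu_p$ pointwise and we are done. Assume therefore that $N>k$. We call the first $k$ coordinates the *head* and the others the *tail*.

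Define $\sigma_j=\sigma_j'$ on the head and $\sigma_j=\sigma_j'\tau_j$ on the tail, and let $\nu$ be the law of $\sigma$. If $F(\sigma)$ counts the entries $-1$ in the head, then, with $0^0=1$,

$$\nu(\sigma)\le e^{2\epsilon}(p'/p)^{F(\sigma)}\mu_p(\sigma)\le e^{2\epsilon}\mu_p(\sigma).\tag{4}$$

Write $H=\sum_{j\le k}w_j\sigma_j$ and $T=\sum_{j>k}w_j\sigma_j$, and put

$$\xi=\sum_{j>k}w_j\sigma_j'(\tau_j-\mathrm E\tau_j),\qquad V=4q(1-q)\sum_{j>k}w_j^2,\qquad a=|w_k|,\qquad b=\max(a,\sqrt V).$$

Given $\sigma'$, the variable $\xi$ is a sum of independent centered terms bounded by $2a$, and its variance is $V$. If $\sigma'\in A$, then $\sum_{j>k}w_j\sigma_j'\le-H$, and so

$$\langle w,\sigma\rangle=H+T\le2qH+\xi.\tag{5}$$

**The walk of signs.** For $j\le k$ let $u_j=\operatorname{sign}(w_j\sigma_j)$. Let $U_i=u_1+\dots+u_i$, with $U_0=0$. Put $z=|w_i|$ for the first $i\le k$ with $U_i>0$, and put $z=0$ if there is no such $i$. We claim that

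$$H\le\sum_{j\le k}\min(|w_j|,\lambda)\,u_j\quad\text{for all }\lambda\ge z,\qquad\text{and in particular}\quad H\le kz.\tag{6}$$

To see this, let $c_j=(|w_j|-\lambda)_+$ for $j\le k$, and let $c_{k+1}=0$. The left side minus the right side equals $\sum_{j\le k}c_ju_j=\sum_{i\le k}(c_i-c_{i+1})U_i$. The coefficients $c_i-c_{i+1}$ are nonnegative. A coefficient is positive only if $|w_i|>z$, and in that case $U_i\le0$. This proves (6).

Let $k_+$ be the number of $j\le k$ with $u_j=1$. Both $z$ and $k_+$ depend only on the head, which $\sigma$ and $\sigma'$ share. We partition $A$ into sets $A_1,\dots,A_4$ according to the four cases below.

**Case I: $z\ge Mb$.** By Lemma 1(i), $\xi\le Mb$ with conditional probability at least $(1+M^{-2})^{-1}$. By (5),

$$\mu_{p'}(A_1)\le(1+M^{-2})\,\nu(B),\qquad B:=\{\sigma:\ z\ge Mb,\ H+T\le2qH+Mb\}.$$

We construct an injection from $B\setminus A$ into $A$. It uses the bracketing map of Greene and Kleitman (1976). Keller and Klein (2019, Section 3.1) combine that map with summation by parts, as in (6), to study Rademacher sums. Here we apply it above a cutoff that is read off from the tail.

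Fix $\sigma\in B\setminus A$. Let $\lambda=\max(Mb,-T/k)$, and let $k_\lambda$ be the number of head weights with $|w_j|\ge\lambda$. Since $-T<H\le kz$, we have $\lambda\le z$. Hence the walk $U_0,\dots,U_{k_\lambda}$ has a positive maximum. Let $i$ be the first index at which this maximum is attained, so that $u_i=1$. Flip $\sigma_i$.

This map is injective. The tail is unchanged, so the image determines $\lambda$ and $k_\lambda$. Moreover, $i-1$ is the last index in $\{0,\dots,k_\lambda\}$ at which the new walk attains its maximum over that range.

The image lies in $A$. Indeed, the flip lowers $\langle w,\sigma\rangle$ by at least $2\lambda$, whereas

$$H+T\overset{(a)}\le\frac{Mb-2qT}{1-2q}\overset{(b)}\le\frac{1+2qk}{1-2q}\,\lambda\overset{(c)}\le2\lambda .$$

Here (a) uses $\sigma\in B$, (b) uses the definition of $\lambda$, and (c) uses $q\le qk\le1/24$.

One flip changes the $\mu_p$-mass of a point by a factor of at most $(1-p)/p$. Therefore $\mu_p(B)\le\mu_p(A)+\frac{1-p}{p}\mu_p(A)=\mu_p(A)/p$. With (4), we obtain

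$$\mu_{p'}(A_1)\le e^{2\epsilon}\,\frac{1+p^{2/3}}{p}\,\mu_p(A).$$

In the remaining cases $z<Mb$, so (6) gives

$$2qH\le2\epsilon Mb=b/12.\tag{7}$$

**Case II: $z<Mb$ and $V\ge a^2$.** Here $b=\sqrt V$. By (5), (7) and Lemma 1(iii), $\sigma\in A$ with conditional probability at least $1/144$. Thus $\mu_{p'}(A_2)\le144\,e^{2\epsilon}\mu_p(A)$.

**Case III: $z<Mb$, $V<a^2$ and $k_+\le k/(4M)$.** Here $b=a$. Applying (6) with $\lambda=Ma$ gives

$$H\le Mak_+-a(k-k_+)\le-ak/2,$$

so $2qH\le-\epsilon a/2$. By Lemma 1(i), $\xi\le\epsilon a/2$ with conditional probability at least $\epsilon^2/5$, and then $\sigma\in A$ by (5). Thus $\mu_{p'}(A_3)\le5\epsilon^{-2}e^{2\epsilon}\mu_p(A)$.

**Case IV: $z<Mb$, $V<a^2$ and $k_+>k/(4M)$.** By Lemma 1(i), $\xi\le a$ with conditional probability at least $1/2$. By (5) and (7),

$$\mu_{p'}(A_4)\le2\nu(B'),\qquad B':=\{\sigma:\ k_+>k/(4M),\ \langle w,\sigma\rangle\le2a\}.$$

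Flipping any of the $k_+$ head coordinates with $u_j=1$ sends a point of $B'$ into $A$. Write $\omega^j$ for $\omega$ with its $j$th coordinate flipped. Double counting and (4) give

$$\frac{k}{4M}\,\nu(B')\le\sum_{\omega\in A}\sum_{j\le k}\nu(\omega^j)\le e^{2\epsilon}\sum_{\omega\in A}\Big(k+\frac{F(\omega)\,(p'/p)^{F(\omega)-1}}{p}\Big)\mu_p(\omega).$$

The two terms in the bracket account for the indices with $\omega_j=1$ and with $\omega_j=-1$, respectively. The second term is zero if $F(\omega)=0$.

For $0\le s<1$ and $1\le F\le k$, we have $Fs^{F-1}\le1+s+\dots+s^{F-1}\le\min(k,(1-s)^{-1})$. Take $s=p'/p$. If $p\le1/4$, then $(1-s)^{-1}=p/(q(1-2p'))\le2p/q$. If $p>1/4$, then $k\le\epsilon/q\le2p/q$. In either case the bracket is at most $k+2/q\le3/q$. Hence

$$\mu_{p'}(A_4)\le\frac{24M}{qk}\,e^{2\epsilon}\mu_p(A)\le2\epsilon^{-2}e^{2\epsilon}\mu_p(A).$$

Adding the four cases yields

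$$\mu_{p'}(A)\le e^{2\epsilon}\Big(\frac{1+p^{2/3}}p+144+7\epsilon^{-2}\Big)\mu_p(A).$$

Since $\epsilon=p^{1/3}/24$, this is (3). ∎

### 4.2 Proof of Theorem 2

The split into an $\ell_1$ head and an $\ell_2$ tail follows the idea of Montgomery-Smith (1990). Fix $\gamma\in(0,1)$, condition on $w$, and let $\xi=\sum_{j>r}w_j(\sigma_j-\rho)$.

**If $\rho>\liminf_r\rho_r$, then $\gamma$ is tolerated.** Take $r$ with $\rho_r<\rho$, so that $\Pr(\Gamma_r>\rho)\to0$. When $\Gamma_r\le\rho$, we have $Q_r>0$ and

$$\langle w,\sigma\rangle\ge-H_r+\rho D_r+\xi\ge r^{1/4}Q_r+\xi .$$

Hoeffding's inequality gives $\limsup_NR_N(\gamma)\le e^{-\sqrt r/2}$. Since $r$ can be taken arbitrarily large, $R_N(\gamma)\to0$.

**If $\rho<\limsup_r\rho_r$, then $\gamma$ is not tolerated.** Choose $u$ strictly between these two numbers, and let $\delta=1-\rho/u$. Fix $r$ with $\rho_r>u$, large enough in terms of $\rho$ and $\delta$. Then $\Pr(\Gamma_r>u)$ does not tend to zero.

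Suppose that $\Gamma_r>u$, so that $\rho D_r\le(1-\delta)(H_r+r^{1/4}Q_r)$. With probability at least $p^r$, independently of $\xi$, the first $r$ terms of $\langle w,\sigma\rangle$ sum to $-H_r$. In that event,

$$\langle w,\sigma\rangle\le-\delta H_r+r^{1/4}Q_r+\xi.\tag{8}$$

Let $a=|w_r|$, and note that $H_r\ge ra$.

*Case I: $Q_r\le\sqrt r\,a$.* With probability at least $1/2$ we have $\xi\le Q_r$. The right side of (8) is then at most $(2r^{-1/4}-\delta)H_r\le0$.

*Case II: $Q_r>\sqrt r\,a$.* Let $L=\lfloor(1-\rho^2)r/2\rfloor$ and $s=Q_r^2/(2L)$, so that $(1-\rho^2)s>a^2$. Form $L-1$ groups of indices $j>r$ greedily, closing each group once its sum of $w_j^2$ reaches $s$. Each of these sums is at most $2s$. The remaining indices therefore form an $L$th group whose sum is also at least $s$. Apply Lemma 1(iii) to each group. With probability at least $144^{-L}$,

$$\xi\le-\frac L{12}\sqrt{(1-\rho^2)s}=-\frac{Q_r}{12}\sqrt{(1-\rho^2)L/2}\le-r^{1/4}Q_r,$$

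and the right side of (8) is again nonpositive.

Together, the two cases give $R_N(\gamma)\ge(p/144)^r\Pr(\Gamma_r>u)$, which does not tend to zero.

The two statements would contradict each other unless $\min(1,\rho_r)$ converges. They prove the claim about $\gamma^*$ for all $\gamma\in(0,1)$. If $\gamma^*>0$, then $\gamma=0$ is tolerated by Theorem 1. The rate $\gamma=1$ is never tolerated, because $R(1)\ge1/2$ by symmetry.

Finally, suppose that $\max_j|w_j|/\|w\|\to0$ in probability, and let $D_0=\sum_jw_j$. For fixed $r$,

$$H_r=o_P(\|w\|),\qquad D_r=D_0+o_P(\|w\|),\qquad Q_r=(1+o_P(1))\|w\|.$$

If $D_0/\|w\|\to\infty$ in probability, then every $\rho_r$ is zero, and $\gamma^*=1$. Otherwise $\Pr(D_0\le v\|w\|)\not\to0$ for some $v>0$. Then $\rho_r\ge r^{1/4}/(v+1)$, and $\gamma^*=0$. ∎

### 4.3 Proof of Theorem 3

Fix $\alpha\in\{0,1/4\}$, $c_1\in\{\pm1\}$ and $c_2\in(-1,1)$. Let $L=(\log N)^{1/8}$. An input is a triple $x=(l,j,y)$ with independent entries. The label $y$ is a fair sign, the index $j$ is uniform on $\{1,\dots,N^3\}$, and the type $l$ is distributed as in the table. The features are

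$$\phi(x)=y\cdot\big(g_l,\ s(x)\,e_{l,j}\big)\in\mathbb R^3\times\mathbb R^{4N^3},$$

where the $e_{l,j}$ are the standard basis vectors.

| type $l$ | probability | $g_l$ | $s(x)$ |
|---|---|---|---|
| 0 | $1-\alpha-2L/N$ | $(c_1,c_2,0)$ | $1$ |
| 1 | $L/N$ | $(1,0,0)$ | $N^{-1}$ |
| 2 | $L/N$ | $(0,1,0)$ | $N^{-1-j/N^3}$ |
| 3 | $\alpha$ | $N^{-1/4}(-c_1,-c_2,1)$ | $1$ |

Splitting features into shared and private coordinates is a familiar device in the study of interpolation (see Shamir, 2022). We have $\|\phi\|\le2$, and the private coordinates alone represent $y$ exactly.

With probability $1-O(1/N)$, the training points and the test point have distinct indices $j$. We work on this event. Let $\beta\in\mathbb R^3$ be the shared part of $\theta$. A test point of type $l$ then has margin $yf=\langle\beta,g_l\rangle$.

**The first epoch.** The private coordinate of an example is zero at its first visit. So $\beta$ follows the recursion

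$$\beta\leftarrow(I-\eta gg^\top)\beta+\eta\sigma_ig,$$

where $g$ is the shared vector of the current example. Let $\hat\beta$ follow the same recursion, but skip all examples that are not of type 0. Then $\hat\beta=m\,g_0/\|g_0\|^2$, where $m\in[-1,1]$ is an exponential moving average of the signs. Condition on the types. At the end of the epoch, $m$ has variance $O(\eta)$, and its mean tends to $\rho$ because $\eta N\to\infty$.

The matrices $I-\eta gg^\top$ have norm at most one. Hence only skipped examples can increase $\|\beta-\hat\beta\|$, and each does so by at most $3\eta\|g\|$. The total is $O_P(\eta(L+N^{3/4}))=o_P(1)$. Therefore $\beta\to\rho g_0/\|g_0\|^2$ in probability. Type 0 has margin $\rho+o_P(1)$, and type 3 has margin $N^{-1/4}(-\rho+o_P(1))$. Thus $R_N^{(1)}(\gamma)\to\alpha$ for every $\gamma<1$.

**Convergence to the interpolant.** The Gram matrix of the training features is at least $N^{-4}I$. The minimum-norm interpolant $\theta^\dagger$ therefore exists, and $\|\theta^\dagger\|^2\le N^5$. The error $\Delta_t=\theta_t-\theta^\dagger$ stays in the span of the training features.

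Consider one epoch, indexed by $t=0,\dots,N-1$, and let $r_t=\langle\Delta_t,\phi(x_{i_t})\rangle$. For large $N$,

$$\|\Delta_N\|^2\le\|\Delta_0\|^2-\eta\|r\|^2,\qquad|\langle\Delta_0,\phi(x_{i_t})\rangle|\le|r_t|+4\eta\sum_{t'}|r_{t'}| .$$

The second inequality and the bound on the Gram matrix give $N^{-2}\|\Delta_0\|\le(1+4\log N)\|r\|$. Each epoch thus multiplies $\|\Delta\|^2$ by at most $1-\eta N^{-4}(1+4\log N)^{-2}$. After $K\ge N^6$ epochs, $\|\Delta\|=o(1)$. It remains to compute the margins of $\theta^\dagger$.

**The interpolant.** Eliminate the private coordinates. The shared part $\beta$ of $\theta^\dagger$ then minimizes

$$\|\beta\|^2+\sum_{l}W_l\big(\langle\beta,g_l\rangle-\bar\sigma_l\big)^2 .$$

Here $W_l$ is the sum of $s(x_i)^{-2}$ over the examples of type $l$, and $\bar\sigma_l$ is the average of their signs with these weights.

We have $W_0+W_3\le N$, and $W_1,W_2\ge N^2$ with probability tending to one. The objective is $O(N)$ at the point $(\bar\sigma_1,\bar\sigma_2,0)$. Hence

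$$\beta_1=\bar\sigma_1+O(N^{-1/2}),\qquad\beta_2=\bar\sigma_2+O(N^{-1/2}),\qquad\|\beta\|=O(\sqrt N).$$

If $\alpha>0$, stationarity in $\beta_3$ gives $|\langle\beta,g_3\rangle-\bar\sigma_3|=N^{1/4}|\beta_3|/W_3=o_P(1)$. By the law of large numbers, $\bar\sigma_1$ tends to $\rho$, and so does $\bar\sigma_3$ when $\alpha>0$.

With probability tending to one, there are at most $L^2$ examples of type 2. The expected number of pairs of them whose values $j/N^3$ differ by at most $(\log N)^{-1/2}$ is $O(L^2(\log N)^{-1/2})=o(1)$. So, with probability tending to one, the largest weight $s(x_i)^{-2}$ of type 2 exceeds every other weight of that type by a factor of at least $e^{2\sqrt{\log N}}\gg L^2$. Thus $\bar\sigma_2=\sigma_*+o_P(1)$, where $\sigma_*$ is the sign of that one example. It equals $-1$ with probability $\gamma/2$.

In summary, type 3 has margin $\rho+o_P(1)$ when $\alpha>0$, and type 0 has margin $c_1\rho+c_2\sigma_*+o_P(1)$. Suppose that $\rho\ne|c_2|$, and that $\rho>0$ or $\alpha=0$. Then

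$$R_N^{(K)}(\gamma)\to(1-\alpha)\Pr(c_1\rho+c_2\sigma_*\le0).$$

Taking $(\alpha,c_1,c_2)=(1/4,\,1,\,\gamma_0-1)$ gives (i). Taking $(\alpha,c_1,c_2)=(0,\,-1,\,1-\gamma_0)$ gives (ii). ∎

### 4.4 Proof of Theorem 4

Let $\chi=-\ell'$ and $\chi_0=\chi(0)>0$. For an example with $g=y\phi$, the update is

$$\theta\leftarrow\theta+\eta\,\sigma_i\,\chi(\sigma_i\langle\theta,g\rangle)\,g .$$

If $\chi$ is affine, then $\sigma_i\chi(\sigma_iv)=\chi_0\sigma_i+\chi'(0)v$. The iterates are then linear in $\sigma$, which proves the first claim.

Suppose now that $\chi$ is not affine. Let $\chi_o$ and $\chi_e$ be its odd and even parts; Patrini et al. (2016) use the same decomposition for losses. We have

$$\mathrm E[\sigma_i\chi(\sigma_iv)]=\chi_o(v)+\rho\chi_e(v).$$

Put $\Psi_\rho(v)=\chi_o(\rho v)/\rho+\chi_e(\rho v)$. Let $\rho=1-\gamma$, $\rho'=1-\gamma'$ and $\kappa=\rho/\rho'\in(0,1)$.

We claim that $\Psi_\rho\ne\Psi_{\rho'}$. Otherwise, comparing even and odd parts gives $\chi_e(\kappa v)=\chi_e(v)$ and $\chi_o(\kappa v)=\kappa\chi_o(v)$ for all $v$. Iterating these identities shows that $\chi_e\equiv\chi_0$ and $\chi_o(v)=\chi'(0)v$, a contradiction. Consequently there is a $v_0$ for which

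$$J_\rho:=\int_0^1\Psi_\rho(\chi_0v_0s)\,ds$$

differs from $J_{\rho'}$. Choose $J$ strictly between these two values, and let $\zeta=\operatorname{sign}(J_\rho-J)$.

Let $\Lambda=\log N$. Let $y$ be a fair sign, and let $\phi=yg$, where $g$ is independent of $y$ and

$$g=\begin{cases}(\Lambda^{-1/2},\,0)&\text{with probability }\Lambda^{-1/2},\\ (v_0,\,1)&\text{with probability }\Lambda^{-2},\\ \zeta N^{-1}\big(-J/(\chi_0\Lambda),\,1\big)&\text{otherwise.}\end{cases}$$

Write $\theta=(\theta^{(1)},\theta^{(2)})$, and stop the process when $\|\theta\|>2\chi_0$. The examples of the first epoch are independent. Before stopping, the conditional mean increments of the two coordinates at noise rate $\gamma$ are therefore

$$\frac1N\big(\rho\chi_0+o(1)\big)\qquad\text{and}\qquad\frac1{N\Lambda}\Big((\chi_o+\rho\chi_e)\big(v_0\theta^{(1)}+\theta^{(2)}\big)+o(1)\Big),$$

where the error terms are uniform. All increments are $O(\eta)$. By Doob's inequality, the martingale parts are $O_P(\eta\sqrt N)=o_P(1/\Lambda)$, uniformly in time.

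It follows that $\theta_t^{(1)}=\rho\chi_0t/N+o_P(1)$ and $\theta_t^{(2)}=O_P(1/\Lambda)$, uniformly up to the stopping time. With probability tending to one, the process is therefore never stopped. Summing the second drift as a Riemann sum gives $\Lambda\theta^{(2)}_N\to\rho J_\rho$ in probability.

A test point is of the third kind with probability $1-o(1)$, and its margin is then

$$\frac{\zeta}{N\Lambda}\big(\rho(J_\rho-J)+o_P(1)\big).$$

This is positive with probability tending to one. At rate $\gamma'$ the same computation holds with $\rho'$ in place of $\rho$, and $\zeta\rho'(J_{\rho'}-J)<0$. ∎

## 5 Conclusions

We asked whether a threshold in the noise rate is compatible with the regularizing effect of random labels. For square-loss training of linear models, it is. Random labels at rate $\gamma$ can reduce the testing error by a factor of about $2/\gamma$ and no more. The tolerated rates form an interval whose endpoint is determined by the most influential examples. For every non-quadratic smooth margin loss, these conclusions fail. We do not know whether the term $Cp^{1/3}$ in (3) can be removed for small $p$, and our results make no claim about networks that learn their features.
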